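# Identification of Partially Observed Polynomial Causal Models: Exact Graphical Conditions under Generic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adams, Hansen and Zhang characterized the linear non-Gaussian causal models whose latent structure is identifiable, and left the nonlinear case open. Their theory rests on overcomplete independent component analysis (ICA). We prove a nonlinear counterpart: for generic source densities, one distribution determines a polynomial mixture of any number of independent sources, unless sources can be merged or reparametrized to simplify it. We then characterize the generically identifiable partially observed additive noise models of each degree $d\ge2$. The whole graph is identified if and only if no non-root variable is a bottleneck between its own ancestors and the observed variables. One further local condition is necessary and sufficient for identifying the mechanisms. In particular, two observed variables can reveal a latent graph of any size and shape. Genericity is in the algebraic sense for the coefficients and in the sense of Baire for the noise.

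## 1 Introduction

Measured variables are often driven by hidden confounders and mediators that also act on one another. Adams, Hansen and Zhang [1] asked when all of this structure can be recovered from observational data, and answered the question for linear models in two steps. Overcomplete ICA [2] identifies the matrix that maps the noise terms to the observations. Two graphical conditions then decide whether that matrix determines the causal model.

For nonlinear mechanisms the first step is missing. Nonlinear ICA is not identifiable without restrictions [3], and the known positive results rely on inverting the mixing map, possibly after removing additive noise. A partially observed model has more noise terms than observations, so inversion is not available.

In this paper we carry out both steps for polynomial mechanisms. We need one observational distribution. The number of latent variables is unknown, and competing models may have arbitrary coefficients and arbitrary independent noise. The resulting conditions are necessary and sufficient, and they are far weaker than the linear ones.

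## 2 Problem setup

Fix $d\ge2$. A **model of degree $d$** is an acyclic system

$$V_i=f_i(V_{\mathrm{Pa}(i)})+\varepsilon_i,\qquad i=1,\dots,p, \tag{1}$$

where the $\varepsilon_i$ are independent and each $f_i$ is a real polynomial of degree at most $d$. Constant terms are absorbed into the noise. The graph $G$ has an edge $k\to i$ when $f_i$ involves $V_k$.

We observe $X=V_{\mathcal X}$ for a set $\mathcal X$ of $n$ nodes. Observed and latent variables may cause each other in any pattern. We assume that every node has a directed path to $\mathcal X$, since other nodes can be deleted.

### 2.1 Notation

We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{Anc}$ for parents, children and ancestors. A single node counts as a directed path, so $i\in\mathrm{Anc}(i)$. A **root** is a node without parents. As in [1], $B$ is a **bottleneck** from $J$ to $K$ if it meets every directed path from $J$ to $K$.

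Let $V(t)$ be the solution of (1) when $\varepsilon=t$. The **mixing map** is the polynomial map $P(t)=V_{\mathcal X}(t)$, so that $X=P(\varepsilon)$. Let $F_c$ be the homogeneous part of degree $d$ of $f_c$. When applied to a longer vector, $f_c$ and $F_c$ read its coordinates in $\mathrm{Pa}(c)$. We regard $\mathbb R^N$ as the subspace of vectors supported on the index set $N$.

### 2.2 Identification and minimality

Consider all models of degree $d$ that generate the law of $X$, with any number of latent variables and any independent noise. Such a model is **minimal** if it has the fewest nodes and, subject to that, the fewest edges. This combines the selection principles of [4] and [1].

We say that $G$ is **identified** if every minimal model has graph $G$ after relabeling the latent variables. We say that $f$ is **identified up to trivialities** if the mechanisms of every minimal model arise from $f$ by such a relabeling and an invertible affine change of each latent variable separately.

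### 2.3 Genericity

A statement holds for **generic $f$** if it holds outside a proper algebraic subset of the coefficient space of $G$.

Let $\mathcal N$ be the space of Schwartz probability densities on $\mathbb R$, with the Schwartz topology. A statement holds for **generic noise** if it holds for all $\mu=(\mu_1,\dots,\mu_p)$ in a countable intersection of dense open subsets of $\mathcal N^p$. This set may depend on $f$. Topological genericity has been used for nonparametric causal models in [5, 6].

A generic density is smooth, rapidly decreasing and positive everywhere. Our proofs also apply unchanged when $\mathcal N$ consists of all densities under total variation, or of all laws under weak convergence.

## 3 Conditions for identification of the mixing map

In this section $P:\mathbb R^p\to\mathbb R^n$ is any polynomial map. We call $P$ **irreducible** if it involves all its arguments, and a polynomial representation

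$$P(t)=R\big(u(t_S),\,t_{S^c}\big),\qquad S\neq\varnothing,\quad u\text{ scalar-valued}, \tag{2}$$

exists only when $|S|=1$ and $\deg u=1$. For a linear map, this says that no column is zero and no two columns are proportional.

A polynomial map $Q:\mathbb R^q\to\mathbb R^n$ **contains** $P$ if $q\ge p$ and, after reordering the arguments of $Q$,

$$Q(s_1,\dots,s_p,c_{p+1},\dots,c_q)=P\big(v_1(s_1),\dots,v_p(s_p)\big)$$

for some constants $c_j$ and nonconstant polynomials $v_i$.

**Theorem 1.** *Let $P$ be a polynomial map.*

*(a) Suppose $P$ is irreducible. For generic noise $\varepsilon$, the following holds. If $Q$ is any polynomial map, $\eta$ has independent components, and $Q(\eta)$ has the same law as $P(\varepsilon)$, then $Q$ contains $P$.*

*(b) Suppose $P$ is irreducible and the noise law varies across domains, so that every product of $p$ laws on $[0,1]$ is a weak limit of domain noise laws. If a polynomial map $Q$ and a tight family of product laws reproduce the observed law in every domain, then $Q$ contains $P$.*

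*(c) If $P$ is not irreducible, the conclusion of (a) fails for every noise law.*

Thus the least possible number of sources is $p$, and with $p$ sources the mixing map is determined up to permutation and coordinatewise transformations. There is no bound on $p$ in terms of $n$, and no bound on the degree of $Q$. The hypothesis of (b) holds almost surely if infinitely many domains independently draw their noise laws from a prior with full support on finite Gaussian mixtures.

The idea behind (a) is as follows. An arbitrarily small change in the tails of the sources creates an isolated piece of the support of $X$. We make this piece approach the image of a product of algebraically independent Cantor sets, which has essentially one polynomial product representation. A compactness argument transfers this uniqueness to generic densities.

## 4 Necessary conditions for identification of $f$ up to trivialities

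**Condition 1** (No Funnel). *There is no non-root $v$ such that $\{v\}$ is a bottleneck from $\mathrm{Anc}(v)$ to $\mathcal X$.*

If this fails, everything upstream of $v$ is hidden and acts only through $v$. It then merely shapes the distribution of $V_v$.

**Condition 2** (Edge Non-Redundancy). *There is no edge $k\to u$ with $u$ latent and $\mathrm{Ch}(u)\subseteq\mathrm{Ch}(k)$.*

If this fails, a multiple of $V_k$ can be added to $V_u$ and removed again by the children of $u$.

**Theorem 2.** *If Condition 1 fails, then $G$ is not identified for any $f$ and any noise. If Condition 2 fails, then a generic $f$ is not identified up to trivialities for any noise.*

Both conditions follow from the strong non-redundancy condition of [1]. Three examples show how much weaker they are.

- The confounded pair $X_1\leftarrow L\to X_2$ with $X_1\to X_2$ satisfies both conditions. So does the hidden mediator $X_1\to L\to X_2$. Neither linear model is identified.
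- Adding $X_1\to X_2$ to the hidden mediator preserves Condition 1 and violates Condition 2.
- Take **any** DAG of latent variables. Add an observed child $X_1$ of all its sinks and an observed child $X_2$ of all its roots. The result satisfies Condition 1. With two observed variables, the conditions of [1] permit at most one latent variable.

## 5 Sufficient conditions for identification of $f$ up to trivialities

### 5.1 Leading-form faithfulness

A form $F$ is **nondegenerate** on a subspace $H$ if no nonzero $w\in H$ satisfies $F(y+w)=F(y)$ for all $y\in H$. Equivalently, the partial derivatives of $F|_H$ are linearly independent. On a line $\mathbb R\omega$, this says $F(\omega)\ne0$.

**Condition 3** (Leading-Form Faithfulness). *For every node $c$ and every partition $\mathrm{Pa}(c)=N\sqcup N'$, the form $F_c$ is nondegenerate on $\mathbb R^{N'}$. It is also nondegenerate on $\mathbb R^{N'}\oplus\mathbb R\omega$ whenever $\omega\in\mathbb R^N$ is the leading coefficient of a nonconstant curve $t_j\mapsto V_N(t)$, the other noise coordinates being fixed.*

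**Proposition 1.** *For every $G$, a generic $f$ satisfies Condition 3. If $G$ satisfies Condition 1, the mixing map of a generic $f$ is also irreducible.*

### 5.2 Identifiability

In the next two lemmas, $(G,f)$ satisfies Condition 3. The competitor $(G',f')$ is any model of degree $d$ with $p$ nodes, labeled so that its mixing map is $P(v_1(s_1),\dots,v_p(s_p))$ for nonconstant polynomials $v_i$. We do not assume that this labeling matches the observed nodes of the two models.

Let $z$ denote the variables of the competitor. Through $s_j=z_j-f'_j(z)$ and $t_j=v_j(s_j)$, the vector $V(t)$ becomes a polynomial function of $z$.

**Lemma 1.** *Each $v_j$ is affine, and $V=Az+b$. Here $A$ is lower triangular in a topological order of $G'$, and $A_{jj}$ is the slope of $v_j$. Each observed variable has the same label in both models.*

The competitor can therefore only shear the true variables linearly. A shear can add edges, but it cannot remove one.

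**Lemma 2.** *Every edge of $G$ is an edge of $G'$. If $G'=G$ and Condition 2 holds, then $A$ is diagonal.*

**Theorem 3.** *Suppose $G$ satisfies Condition 1. For generic $f$ and generic noise, every model of degree $d$ that generates the law of $X$ has at least $p$ nodes. If it has exactly $p$ nodes, its graph contains $G$ after relabeling the latent variables. In particular, $G$ is identified. If Condition 2 also holds, then $f$ is identified up to trivialities.*

By Theorems 2 and 3, **the graph is generically identified exactly when Condition 1 holds, and the mechanisms exactly when Conditions 1 and 2 both hold.**

## 6 Relation to existing work

The closest work is [1], from which we take the two-step strategy, bottlenecks and edge minimality. Dai et al. [4] have since characterized distributional equivalence for linear non-Gaussian models with arbitrary latent structure. Both papers rely on linear overcomplete ICA [2, 7].

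Nonlinear additive noise was used to orient edges between observed variables in [8], and to study a single hidden confounder in [9]. Kong et al. [10] identify nonlinear hierarchies whose latent variables are functions of the observations. Li et al. [11] recover pure one-factor measurement models up to Markov equivalence, assuming affine conditional scores. Other results use several environments and an injective map from latent variables to observations [12, 13]. Theorem 3 needs none of these assumptions.

Nonlinear ICA with injective mixing is identifiable with auxiliary variables [14], and for analytic maps when the source densities have kinks [15]. We know of no earlier identification theorem for general overcomplete polynomial mixtures with unknown source laws. Two ideas in our proof have precedents. Ahuja et al. [16] exploit product supports under injective polynomial decoders. Parthasarathy, Ranga Rao and Varadhan [17] showed by a category argument that a generic law is not a nontrivial convolution. Lemma 1 is related to the identifiability of polynomial neural networks [18, 19], where the input-output function and the architecture are given.

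The degree bound in Theorem 3 cannot be dropped. For example, $X_1\to L\to X_2$ can be rewritten as $X_1\to X_2\leftarrow L'$ with degree $d^2$. Under the stronger conditions of [1], however, Theorem 1 removes the need for both a degree bound and additive noise.

**Proposition 2.** *Consider all acyclic systems $V_i=g_i(V_{\mathrm{Pa}(i)},\varepsilon_i)$ with polynomials $g_i$ of any degree. Suppose the true graph $G$ satisfies the bottleneck and strong non-redundancy conditions of [1], and the true mixing map is irreducible. Suppose that, at some point, the matrix $(\partial g_c/\partial V_i)$ has support $G$ and is bottleneck faithful in the sense of [1]. Then, for generic noise, $G$ is identified by minimality within this whole class.*

## 7 Estimation

Fix $m$. Let $\mathcal C$ consist of the models of degree $d$ with at most $m$ nodes, coefficients bounded by $m$ and $\mathbb E\varepsilon_i^2\le m$, in which every edge is carried by a coefficient of absolute value at least $1/m$.

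Given $N$ independent observations, keep the models in $\mathcal C$ whose distribution function is uniformly within $N^{-1/4}$ of the empirical one. Return the graph of one with the fewest nodes and then the fewest edges.

**Proposition 3.** *Let $G$ satisfy Condition 1 and let $f$ be generic. There is a dense open set $O\subseteq\mathcal N^p$ with the following property. If $\mu\in O$ and the true model lies in $\mathcal C$, then almost surely the estimator equals $G$, up to relabeling, for all large $N$.*

Since $O$ is open and dense, it contains a dense set of finite Gaussian mixtures. We make no claim about rates or computational cost.

## 8 Conclusion and discussions

In linear models, identifying hidden structure requires a sparse graph. In generic polynomial models of any fixed degree $d\ge2$, the only obstruction is a hidden subsystem that acts as the noise of a single variable.

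Two limitations remain. First, Baire genericity does not certify any particular noise family, and we do not know whether finitely many conditions on moments could replace it. Second, like [1], we identify the graph and the mechanisms but make no claim about the individual noise laws. These questions, and efficient estimation, are left for future work.

# Supplementary Material

## S1 Proofs and more details

We use the Tarski–Seidenberg theorem, and the facts that a semialgebraic set is a countable union of compact sets and, if Lebesgue null, lies in a proper algebraic set. We also use three classical results.

- **Lüroth–Noether** [20, §1.2]. If real multivariate polynomials $g_1,\dots,g_r$ generate a field of transcendence degree one over $\mathbb R$, then that field is $\mathbb R(u)$ for a polynomial $u$, and every $g_l$ lies in $\mathbb R[u]$.
- **Mycielski** [21]. Some Cantor set in $\mathbb R$ is algebraically independent over $\mathbb Q$. Splitting it and applying rational affine maps gives, inside any $p$ nondegenerate intervals, disjoint Cantor sets $A_1,\dots,A_p$ with algebraically independent union. We call these **independent Cantor sets**.
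- **The $\Delta$-system lemma** [22, Ch. II]. An uncountable indexed family of finite sets has an uncountable subfamily whose pairwise intersections are all equal.

### S1.1 Theorem 1 and its proof

**Lemma 3.** *Let $P$ be irreducible and let $A_1,\dots,A_p$ be independent Cantor sets. Suppose $Q$ is polynomial and $P(\prod_i A_i)=\bigcup_r Q(B^r)$ for countably many product sets $B^r\subseteq\mathbb R^q$. Then $Q$ contains $P$.*

*Proof.* **Step 1: supports.** Extend $\bigcup_i A_i$ to a transcendence basis of $\mathbb R$ over $\mathbb Q$. Each real $y$ is algebraic over a unique smallest finite subset of this basis, denoted $\sigma(y)$. For a vector, take the union over its coordinates. For a finite subset $E$ of the basis, put $\sigma_E(y)=\sigma(y)\setminus E$, and let $K$ be the countable field of reals algebraic over $\mathbb Q(E)$.

Suppose $\sigma_E(y_1),\dots,\sigma_E(y_l)$ are nonempty and disjoint, and $g$ is a polynomial over $K$ involving its $j$th argument. Then

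$$\sigma_E(y_j)\subseteq\sigma_E(g(y)). \tag{3}$$

Indeed, the $y_i$ are algebraically independent over $K$, so $g(\cdot,y_{-j})$ is nonconstant. Hence $y_j$ is algebraic over $K(g(y),y_{-j})$, and disjointness gives (3).

**Step 2: a homogeneous family.** Choose uncountably many points $a^\alpha\in\prod_i A_i$, no two sharing a coordinate. Choose $b^\alpha\in\bigcup_rB^r$ with $Q(b^\alpha)=P(a^\alpha)$. Pass to an uncountable subfamily in which all $b^\alpha$ lie in one $B^r$ and the sets $\sigma(b^\alpha)$ have a common pairwise intersection.

Let $E$ consist of that intersection and the supports of the coefficients of $P$ and $Q$. The sets $\sigma_E(b^\alpha)$ are then disjoint. Passing to a further uncountable subfamily, we arrange that:

- no $a^\alpha$ has a coordinate in $E$;
- $m_j=|\sigma_E(b^\alpha_j)|$ does not depend on $\alpha$;
- if $m_j=0$, then $b_j^\alpha\in K$ does not depend on $\alpha$.

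Substitute these constant coordinates into $Q$. This gives a polynomial map $\bar Q$ over $K$. Let $J$ index the arguments that $\bar Q$ involves.

**Step 3: counting.** Take distinct indices $\alpha_1,\dots,\alpha_q$ and form $b^*=(b_1^{\alpha_1},\dots,b_q^{\alpha_q})$. Since $B^r$ is a product set, it contains $b^*$. Hence $Q(b^*)=P(a^*)$ for some $a^*\in\prod_iA_i$. By (3),

$$\sum_{j\in J}m_j\le|\sigma_E(P(a^*))|\le p.$$

Now fix one pair $(a,b)=(a^\alpha,b^\alpha)$. Applying (3) to $P$ gives

$$\{a_1,\dots,a_p\}\subseteq\sigma_E(P(a))\subseteq\bigcup_{j\in J}\sigma_E(b_j).$$

So the sets $\sigma_E(b_j)$, $j\in J$, partition $\{a_1,\dots,a_p\}$. Let $(S_j)_{j\in J}$ be the corresponding partition of the indices. Then $b_j$ is algebraic over $K(a_{S_j})$, and the coordinates of $a$ are algebraically independent over $K$.

**Step 4: a functional identity.** The number $b_j$ is a simple root of its minimal polynomial over $K(a_{S_j})$. The implicit function theorem gives an analytic function $h_j(t_{S_j})$, algebraic over $K(t)$, with $h_j(a_{S_j})=b_j$. On a small box around $a$,

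$$P(t)=\bar Q\big((h_j(t_{S_j}))_{j\in J}\big). \tag{4}$$

To see this, note that each component of the difference is analytic, algebraic over $K(t)$, and zero at $a$. If it were not identically zero, it would satisfy a polynomial equation over $K[t]$ with nonzero constant term. That term would vanish at $a$, contradicting algebraic independence.

**Step 5: conclusion.** Expand the components of $P$ as polynomials in the variables outside $S_j$, with coefficients $g_l(t_{S_j})$. By interpolation in those variables, (4) gives $g_l=\tilde g_l\circ h_j$ for univariate polynomials $\tilde g_l$. So the $g_l$ generate a field of transcendence degree one. By Lüroth–Noether and irreducibility, $S_j=\{i\}$ and this field is $\mathbb R(t_i)$.

It follows that $t_i=v_i(h_j(t_i))$ for a nonconstant rational function $v_i$, and that $g_l\circ v_i=\tilde g_l$. Some $g_l$ is nonconstant, so $v_i$ has no complex pole and is a polynomial. By (4), $\bar Q(s)=P(v(s))$ on an open set, after reordering the arguments. The identity therefore holds everywhere. ∎

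**Lemma 4.** *Let $P$ involve all its arguments and let $I$ be a compact interval. There are nondegenerate compact intervals $U_i$, disjoint from $I$, such that $\prod_iU_i$ and $\prod_i(I\cup U_i)\setminus\prod_iU_i$ have disjoint images under $P$.*

*Proof.* Take $w_1,\dots,w_p>0$ linearly independent over $\mathbb Q$, and put $a_i=\lambda^{w_i}$. For a nonempty index set $T$, choose a component $P_x=\sum_\beta c_\beta t^\beta$ involving a variable in $T$. For $u\in I^T$,

$$P_x(a)-P_x(u,a_{T^c})=\sum_{\beta:\,\beta_T\ne0}c_\beta\big(\lambda^{w\cdot\beta}-u^{\beta_T}\lambda^{w_{T^c}\cdot\beta_{T^c}}\big).$$

Among the terms with $c_\beta\neq0$, the largest $w\cdot\beta$ strictly exceeds every other exponent of $\lambda$. So, for large $\lambda$, the difference is nonzero for all $u\in I^T$. Fix a $\lambda$ that works for every $T$ and puts every $a_i$ outside $I$. By compactness, short enough intervals around the $a_i$ have the required property. ∎

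**Lemma 5.** *Let $X=Q(\eta)$, where $Q$ is polynomial and $\eta$ has independent components. We can replace some components by $0$, leaving $X$ almost surely unchanged, so that for some integer $m$,*

$$\Pr\big(|\eta_j|>m(1+r)\big)\le m\Pr(|X|\ge r)\qquad\text{for all }j\text{ and }r\ge0. \tag{5}$$

*Proof.* Whenever $s\mapsto Q(s,\eta_{-j})$ is almost surely constant and $\eta_j$ is not already zero, replace $\eta_j$ by $0$. This stops after at most $q$ steps. For each remaining nonzero $\eta_j$, that map is nonconstant with positive probability. So, for large $m$, with probability at least $1/m$ we have $|s|\le m(1+|Q(s,\eta_{-j})|)$ for all $s$. This event is independent of $\eta_j$, which gives (5). ∎

*Proof of Theorem 1.* **(a)** Fix $q$ and a bound on $\deg Q$. If $Q$ contains $P$, then $\deg v_i\le\deg Q$. Hence the maps that do not contain $P$ form a semialgebraic set, which is a countable union of compact sets $\mathcal K$.

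Let $Z(\mathcal K,m)$ be the set of $\mu\in\mathcal N^p$ for which $P(\varepsilon)$ has the law of $Q(\eta)$, for some $Q\in\mathcal K$ and some $\eta$ with independent components satisfying (5). By Lemma 5, countably many such sets cover all exceptions to (a). It suffices to show that each is closed and has empty interior.

*Closedness.* Let $\mu^k\to\mu$, with witnesses $(Q^k,\eta^k)$. The observed laws converge weakly, so (5) makes the $\eta^k$ tight. Along a subsequence, $Q^k\to Q\in\mathcal K$ and $\eta^k\to\eta$ in law. The limit has independent components, and $Q(\eta)$ has the observed law of $\mu$. Inequality (5) passes to the limit by the portmanteau theorem, since its left event is open and its right event is closed.

*Empty interior.* Suppose $Z(\mathcal K,m)$ contains a nonempty open set $O$. Smooth compactly supported densities are dense. After mixing in a small wide bump, we find $\varphi\in O$ whose components all have the same compact interval $I$ as support. Take $U_i$ from Lemma 4 and independent Cantor sets $A_i\subseteq U_i$.

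Choose smooth densities $\psi_i^k$ whose supports contain $A_i$ and lie within $1/k$ of $A_i$. For small enough $\delta_k>0$,

$$\mu^k=(1-\delta_k)\varphi+\delta_k\psi^k\in O.$$

Let $(Q^k,\eta^k)$ be witnesses for $\mu^k$. The observed vectors are uniformly bounded, so by (5) the supports $T_j^k$ of the $\eta_j^k$ are uniformly bounded too. Equal laws have equal supports, hence

$$Q^k\Big(\prod_jT_j^k\Big)=P\Big(\prod_i\operatorname{supp}\mu_i^k\Big).$$

The size of $\delta_k$ plays no role in this identity. Along a subsequence, $Q^k\to Q\in\mathcal K$, and each $T_j^k$ converges in the Hausdorff metric to a compact set $T_j$. Therefore

$$Q\Big(\prod_jT_j\Big)=P\Big(\prod_i(I\cup A_i)\Big).$$

By Lemma 4, the right side is the disjoint union of $P(\prod_iA_i)$ and another compact set. So the preimage of $P(\prod_iA_i)$ in $\prod_jT_j$ is relatively open, and is a countable union of product sets. By Lemma 3, $Q$ contains $P$. This contradicts $Q\in\mathcal K$.

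**(b)** Take independent Cantor sets $A_i\subseteq[0,1]$ and a product law with support $\prod_iA_i$. Choose a sequence of domains whose noise laws converge to it. By tightness, the competing noise laws converge along a subsequence, and the two limits give the same observed law. By Lemma 5 we may take the competing limit to have compact support $\prod_jT_j$. Then $Q(\prod_jT_j)=P(\prod_iA_i)$, and Lemma 3 applies.

**(c)** If $P$ omits an argument, or (2) holds with $|S|\ge2$, then fewer than $p$ sources generate the same law. Otherwise (2) holds with $|S|=1$ and $\deg u\ge2$. Then $R$ generates the same law from $p$ sources. The sum of its degrees in the separate arguments is smaller than that of $P$, so it cannot contain $P$. ∎

### S1.2 Proof of Theorem 2

*No funnel.* Suppose $v$ violates Condition 1. Every proper ancestor of $v$ is latent, since its trivial path would otherwise reach $\mathcal X$ while avoiding $v$. Its children lie in $\mathrm{Anc}(v)$, since each child has a path to $\mathcal X$ and that path must meet $v$. Delete the proper ancestors and make $v$ a root with noise $V_v$. This noise is independent of the remaining noise terms, so a model with fewer nodes generates $X$.

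*Edge non-redundancy.* Let $k\to u$ violate Condition 2. For generic $f$, the coefficient of $V_i^d$ in $f_c$ is nonzero for every edge $i\to c$. Replacing $V_u$ by $V_u+\gamma V_k$ gives a model $f^\gamma$ of degree $d$ with the same observed law and no new edges.

Suppose $f$ is identified up to trivialities. Then every $f^\gamma$ is minimal, and so is a trivial transformation of $f$. Infinitely many $\gamma$ use the same relabeling. Any two of these models differ by coordinatewise affine maps, with slopes $\alpha_i$ that equal $1$ on $\mathcal X$. Such maps multiply the coefficient of $V_i^d$ in $f_c$ by $\alpha_c/\alpha_i^d$.

That coefficient does not depend on $\gamma$ unless $i=k$ and $c\in\mathrm{Ch}(u)$. Every node has a path to $\mathcal X$ avoiding these edges, because $k\to c$ can be replaced by $k\to u\to c$. Hence $|\alpha_i|=1$ for all $i$.

Now take $c\in\mathrm{Ch}(u)$. The coefficient of $V_k^d$ in $f_c^\gamma$ is $F_c(e_k-\gamma e_u)$, a polynomial of degree $d$ in $\gamma$. Its absolute value would be the same for infinitely many $\gamma$, which is impossible. ∎

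### S1.3 Proof of Proposition 1

Both properties are semialgebraic in $f$. For irreducibility, this holds because the degrees of $R$ and $u$ in (2) are at most $\deg P$. It therefore suffices to prove both when the coefficients of $f$ are algebraically independent over $\mathbb Q$, which is true almost everywhere.

**Condition 3.** We use induction along a topological order, together with this additional claim:

$(\dagger)$ If $j\in\mathrm{Anc}(c)$, then $V_c(t)$ is nonconstant in $t_j$. Its leading coefficient in $t_j$ is a nonzero constant in the field generated by the coefficients of the mechanisms of $\mathrm{Anc}(c)$.

By $(\dagger)$ for the parents of $c$, each subspace $H$ in Condition 3 is defined over a field over which the coefficients of $F_c$ are algebraically independent. Nondegeneracy on $H$ means that certain minors, polynomial in those coefficients, do not all vanish. They do not all vanish for a form restricting to the sum of the $d$th powers of coordinates on $H$. So they do not all vanish for $F_c$.

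Taking $N=\mathrm{Pa}(c)$ shows that the leading coefficient $F_c(\omega)$ of $V_c$ in $t_j$ is nonzero for each proper ancestor $j$. The case $j=c$ is clear. This proves $(\dagger)$ for $c$.

**Irreducibility.** Assume Condition 1. By $(\dagger)$, $P$ involves every argument. Suppose that (2) holds.

*Case A: $|S|\ge2$.* For $i,i'\in S$, for $x,x'\in\mathcal X$, and for $t,\tilde t$ that agree on $S$, (2) gives

$$\partial_iP_x(t)\,\partial_{i'}P_{x'}(\tilde t)=\partial_{i'}P_x(t)\,\partial_iP_{x'}(\tilde t). \tag{6}$$

By algebraic independence, (6) then holds for every choice of coefficients, including zeros. We exhibit a choice for which it fails. Coefficients that are not mentioned are set to zero.

If there are two vertex-disjoint paths from $S$ to $\mathcal X$, give their edges linear coefficient $1$. At their endpoints, (6) reads $1=0$.

Otherwise, by Menger's theorem, a single node is a bottleneck from $S$ to $\mathcal X$. Let $v$ be the earliest such node in a topological order. Then $S\subseteq\mathrm{Anc}(v)$, so $v$ is not a root. There are paths to $v$ from distinct $i,i'\in S$ that meet only at $v$. This is clear if $v\in S$. If $v\notin S$, it follows from Menger's theorem, since a single node separating $S$ from $\mathrm{Pa}(v)$ would be an earlier bottleneck.

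By Condition 1, $v$ has a proper ancestor $w\notin S$. Follow a path from $w$ towards $v$ until it first meets one of the two paths, and then continue along that path. Name $i$ so that its path is nontrivial and contains the junction. Let $r$ and $r'$, possibly equal, precede $v$ on the routes from $i$ and $w$. Append a path from $v$ to some $x\in\mathcal X$.

Give all these edges linear coefficient $1$, and add $V_rV_{r'}$ to $f_v$. Then $\partial_{i'}P_x=1$, while $\partial_iP_x$ is $1+V_{r'}$ or $1+2V_{r'}$. Since $V_{r'}$ involves $t_w$, this contradicts (6) with $x'=x$.

*Case B: $S=\{j\}$ and $\deg u\ge2$.* Let $M^i=\partial P/\partial t_i$, written as a polynomial in $V$. Its entry $M^i_x$ is the sum, over paths from $i$ to $x$, of the products of the edge derivatives.

If $\tau\in\mathbb C$ is a root of $u'$, then $M^j$ vanishes on the complex hyperplane $t_j=\tau$. By $(\dagger)$, no $M^c$ with $c\ne j$ vanishes identically there. The node $j$ is latent, since otherwise $M^j_j=1$. Hence

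$$M^j=\sum_{c\in\mathrm{Ch}(j)}M^c\,\frac{\partial f_c}{\partial V_j}. \tag{7}$$

*Suppose $j$ is not a root.* Then $V_j-f_j-\tau$ divides a nonzero entry of $M^j$. That entry is defined over the field generated by the coefficients of the other mechanisms. Any factor, normalized to have one coefficient equal to $1$, has coefficients algebraic over this field. This contradicts the independence of the coefficients of $f_j$.

*Suppose $j$ is a root with one child $c$.* By Condition 1, $c$ has another parent $w$. At $V_j=\tau$, the polynomial $\partial f_c/\partial V_j$ still contains $V_w^{d-1}$ with a nonzero coefficient. So (7) does not vanish on the hyperplane.

*Suppose $j$ is a root with distinct children $c,c'$.* Let $\alpha,\alpha'$ be the coefficients of the monomial $V_j$ in $f_c,f_{c'}$, and let $K_0$ be the field generated by all other coefficients. Then $M^j=\alpha M^c+\alpha'M^{c'}+W$, where $M^c$, $M^{c'}$ and $W$ are defined over $K_0$. Setting $V_j=\tau$ shows that $\alpha\in K_0(\alpha',\tau)$. So $\tau$ is transcendental over $K_0$.

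We claim that $M^c$ and $M^{c'}$ are linearly independent over $\mathbb C$ at $V_j=\tau$. Since $\tau$ and the generators of $K_0$ are algebraically independent, it suffices to find one choice of coefficients for which this holds. Take paths from $c$ and $c'$ to $\mathcal X$ that are either disjoint or coincide after first meeting at $v$.

- If they are disjoint, use linear coefficients $1$.
- Otherwise, assume by symmetry that $c\ne v$. Put $V_r^2$ on the edge $r\to v$ of the path from $c$, and linear coefficients $1$ on the other edges. At the common endpoint $x$, we get $M^c_x=2V_r$ and $M^{c'}_x=1$, with $r\ne j$.

This proves the claim. The equation $M^j=0$ at $V_j=\tau$ now puts both $\alpha$ and $\alpha'$ in $K_0(\tau)$, which contradicts their algebraic independence over $K_0$. ∎

### S1.4 Proofs of Theorem 3 and its associated lemmas

#### S1.4.1 Proof of Lemma 1

Number the nodes in a topological order of $G'$. As polynomials in $z$,

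$$f_c(V)=V_c-t_c,\qquad t_c=v_c\big(z_c-f'_c(z_1,\dots,z_{c-1})\big). \tag{8}$$

Each observed $V_x$ equals one of the coordinates of $z$.

We show by downward induction on $j$ that $D=\{j+1,\dots,p\}$ has three properties:

1. No edge of $G$ leaves $D$.
2. For $k\in D$, $v_k$ is affine.
3. For $k\in D$, the vector $a_k=\partial V/\partial z_k$ is constant. Its entries before $k$ are zero, and its $k$th entry is the slope of $v_k$.

There is nothing to prove when $D$ is empty. Assume the properties for $D$; we prove them for $D\cup\{j\}$.

Fix $z_1,\dots,z_{j-1}$. Put $\tau=z_j$ and $y=\sum_{k\in D}z_ka_k$, which gives linear coordinates on $\mathbb R^D$. Then

$$V=y+B(\tau)$$

for a polynomial curve $B$. For $c\ne j$, the polynomial $t_c$ has total degree at most $d$ in $(y,\tau)$: it is constant if $c<j$, and property 2 applies if $c>j$. By property 1, the coordinates of $V$ outside $D$ vary only through $t_j$.

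**Step 1: $B$ is affine.** We know that $\deg B_x\le1$ for observed $x$. Every node has a path to $\mathcal X$, so it suffices to show that $\deg B_c\le1$ implies $\deg B_{\mathrm{Pa}(c)}\le1$.

If $c=j$, its parents lie outside $D$ and do not depend on $t_j$, so they are constant. Let $c\ne j$. By (8), $f_c(y+B(\tau))$ has total degree at most $d$. Suppose that $B_{\mathrm{Pa}(c)}$ has degree $e\ge2$ and leading coefficient $w$.

We compute the coefficient of $\tau^{ed}$ in $f_c(\tau^ey+B(\tau))$ in two ways. Direct expansion gives $F_c(y+w)$. On the other hand, a monomial $y^\beta\tau^r$ with $|\beta|+r\le d$ acquires degree $e|\beta|+r$ in $\tau$. This equals $ed$ only if $|\beta|=d$, and those monomials sum to $F_c(y)$. Hence

$$F_c(y+w)=F_c(y)\qquad\text{for all }y\in\mathbb R^{N'},\quad N'=\mathrm{Pa}(c)\cap D.$$

By homogeneity the same holds for every multiple of $w$. So $F_c$ is degenerate on $\mathbb R^{N'}+\mathbb Rw$. For $N=\mathrm{Pa}(c)\setminus D$, the vector $w_N$ is either zero or a multiple of the leading coefficient of the nonconstant curve $t_j\mapsto V_N(t)$. This contradicts Condition 3.

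**Step 2: properties 1 and 2.** Since $V_j$ equals $t_j$ plus a constant, $v_j$ is affine. Suppose $j$ has a child $c\notin D$. Then $t_c$ is constant, and $V_{\mathrm{Pa}(c)}$ is a nonconstant curve in $t_j$. By Condition 3, $V_c$ has degree at least $d$ in $\tau$, contradicting Step 1.

So no edge leaves $D\cup\{j\}$. Consequently $a_j=\partial V/\partial z_j$ has zero entries before $j$, and its $j$th entry is the slope of $v_j$.

**Step 3: $a_j$ is constant.** By Step 1, $a_j$ can depend only on $z_1,\dots,z_{j-1}$. Take the part of degree $d$ in $(y,\tau)$ of the first identity in (8). On the left it is $F_c(y+\tau a_j)$. On the right, $V_c$ contributes nothing because $d\ge2$. Moreover, $t_c$ either omits $(y,\tau)$ or has total degree at most $d$ in all of $z$. So $F_c(y+\tau a_j)$ does not depend on $z_1,\dots,z_{j-1}$.

Let $a$ and $a+\Delta$ be two values of $a_j$. Then $\Delta\in\mathbb R^D$, and $F_c(y+a+\Delta)=F_c(y+a)$ for all $y\in\mathbb R^D$. Iterating gives

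$$F_c(y+a+\lambda\Delta)=F_c(y+a)$$

for all integers $\lambda$, hence for all real $\lambda$. The part of degree $d$ in $(y,\lambda)$ reads $F_c(y+\lambda\Delta)=F_c(y)$. By Condition 3, $\Delta_{\mathrm{Pa}(c)}=0$ for every $c$.

Thus $\Delta$ vanishes at every node with a child. It also vanishes at observed nodes, since these are coordinates of $z$. So $\Delta=0$, and the induction is complete.

We conclude that $V=Az+b$, where $A$ has columns $a_k$. If an observed $V_x$ equals $z_k$, then row $x$ of $A$ is the $k$th unit vector. Since $A_{xx}\ne0$, we have $k=x$. ∎

#### S1.4.2 Proof of Lemma 2

By Lemma 1 and (8),

$$A_{cc}f'_c(z)=f_c(Az+b)-\sum_{k<c}A_{ck}z_k+\text{const}. \tag{9}$$

The part of degree $d$ on the right is $F_c(Az)$. The matrix $A$ is invertible and $F_c$ is nondegenerate on $\mathbb R^{\mathrm{Pa}(c)}$. So this part involves $z_k$ whenever column $k$ of $A$ is nonzero on $\mathrm{Pa}(c)$. That is,

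$$u\to c\text{ in }G\ \text{ and }\ A_{uk}\ne0\quad\Longrightarrow\quad k\to c\text{ in }G'. \tag{10}$$

Taking $k=u$ proves the first claim.

Now let $G'=G$, and suppose $A_{uk}\ne0$ with $k\ne u$. Then $u$ is latent, and (10) gives $\mathrm{Ch}(u)\subseteq\mathrm{Ch}(k)$. By Condition 2, $k$ is not a parent of $u$. So (10) gives $A_{u'k}=0$ for every parent $u'$ of $u$, and $f_u(Az+b)$ omits $z_k$. By (9), $f'_u$ then contains a nonzero multiple of $z_k$. This puts the edge $k\to u$ in $G'=G$, a contradiction. ∎

#### S1.4.3 Proof of Theorem 3

Choose $f$ as in Proposition 1 and the noise as in Theorem 1(a). The mixing map of any model generating the law of $X$ contains $P$, so that model has at least $p$ nodes. If it has exactly $p$, Lemmas 1 and 2 show that its graph contains $G$ under a labeling that respects the observed variables.

Hence every minimal model has graph $G$. Under Condition 2 its matrix $A$ is diagonal, and (9) shows that its mechanisms are a trivial transformation of $f$. ∎

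### S1.5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* We use Theorem 3 of [1], in the following form. Let $\mathbf F$ be an acyclic adjacency matrix satisfying the three stated conditions from [1]. Consider the acyclic matrices $\mathbf F'$ of the same size for which the observed rows of $(\mathbf I-\mathbf F')^{-1}$ and $(\mathbf I-\mathbf F)^{-1}$ agree up to permuting and rescaling columns. The sparsest of these are exactly the matrices obtained from $\mathbf F$ by relabeling and rescaling latent variables.

By Theorem 1, a competitor has at least $p$ nodes. If it has exactly $p$, its mixing map is $Q(s)=P(v(s))$ up to the order of the arguments. Differentiate at a generic $s$.

By the chain rule, the Jacobian of $P$ consists of the observed rows of $(\mathbf I-\mathbf F)^{-1}$ times a diagonal matrix, where $\mathbf F$ is the matrix of edge derivatives. The same holds for $Q$ and its matrix $\mathbf F'$. All diagonal factors are invertible, since both maps involve every argument. The support and bottleneck faithfulness of $\mathbf F$ are expressed by the nonvanishing of entries and minors, so they hold at a generic point.

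The cited theorem now applies. Since $\mathbf F'$ is supported on the competitor's graph, that graph has at least as many edges as $G$. Equality holds only if it is a relabeling of $G$. ∎

*Proof of Proposition 3.* Consider the models in $\mathcal C$ whose graph is not a relabeling of $G$ and is no larger than $G$ in the order used by the estimator. Their observed laws form a weakly compact set $\mathcal W$, because their coefficients and noise laws range over compact sets.

The set of $\mu$ whose observed law lies in $\mathcal W$ is closed. It is meagre by Theorem 3, so its complement $O$ is open and dense. For $\mu\in O$, the true distribution function has positive uniform distance from those in $\mathcal W$, since uniform convergence implies weak convergence.

By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, the empirical distribution function is almost surely within $N^{-1/4}$ of the true one for all large $N$. So eventually the true model is kept and no model with law in $\mathcal W$ is kept. ∎
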